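# The Mean-Square Stability Margin of Stochastic Price Adjustment in Linear Markets

Claude

*Autonomous unpublished manuscript*

*Each of N sellers revises its price by a fixed sign-preserving function of a noisy reading of its own excess demand. The revisions carry a bias, which may depend on the history of the market. For a linear market with nonsingular slope matrix $A$ and negative own-price effects, we find how large the bias may be, in mean square and relative to the sellers' mean reactions, if those reactions are to die out for every admissible reaction function and shock. The threshold is $(1-\min_D\|I+DA\|^2)^{1/2}$, the minimum being over diagonal matrices. It is positive exactly when $A$ is diagonally stable. Above the threshold we construct perpetual price cycles, using reactions or shock variances that oscillate on many fine scales.*

## 1. INTRODUCTION

Barta and Varaiya [1] model sellers who do not know their demand curves as users of stochastic approximation. Following Ljung [2], they reduce the convergence of prices to the stability of a differential equation, and they take that stability from deterministic theory, in particular from Fisher [3]. Two of their remarks suggest that this does not settle the matter. A nonlinear reaction to a noisy signal has a mean quite different from the reaction itself, so that sellers who answer shortages faster than gluts end in excess supply. Moreover, the stability assumptions being borrowed appear severe. Which markets, then, support a robust adjustment process when neither the reactions nor the shocks are known?

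A sufficient condition has long been available. A matrix $A$ is *diagonally stable* if $DA+A'D$ is negative definite for some positive diagonal $D$. This is the linear case of Rosen's condition [4], and Persidskii [5] showed that it gives stability under nonlinear reactions. The standard necessary condition is stability under all constant speeds of adjustment [6], which is strictly weaker. Surveys are given in [7, 8].

We show that for linear markets diagonal stability is also necessary, provided the process is required to withstand some positive amount of bias, and we compute that amount. Put

$$\rho(A)=\min\{\|I+DA\| : D \text{ diagonal}\}, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean operator norm. This is the best one-step contraction factor that a fully informed auctioneer could obtain by choosing each seller's speed. Every bias of relative mean-square size below $(1-\rho(A)^2)^{1/2}$ is absorbed, whatever the admissible reactions and shocks. For every larger size, some bias sustains a cycle. This happens even with the asymmetric reaction of [1], if the spread of a seller's shock may vary with its own excess demand. For nonlinear markets we obtain an upper and a lower bound on the threshold.

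The mathematical difficulty lies in the converse. In robust control, diagonal scaling tests are known to be exact when the unknown elements have memory and vary with time [9, 10, 11]. They are not exact in general when those elements are linear and time-invariant [12]. Our sellers have neither memory nor a calendar: whenever a seller meets the same excess demand, it makes the same mean response. We show that this restriction imposes no quadratic constraint on reactions and velocities beyond the obvious one.

Section 2 proves that assertion in abstract form. Section 3 applies it to price adjustment, and Section 4 states what remains open.

## 2. AN ABSTRACT MODEL OF SEPARATE REACTIONS

Superscripts refer to sellers and a prime denotes transposition. A *loop* is a smooth curve $x:\mathbb R\to\mathbb R^N$ of period one, together with smooth functions $h^n:\mathbb R\to\mathbb R$. Write $h(x)=(h^1(x^1),\dots,h^N(x^N))$. The *law* of the loop is the distribution of $(h(x(\tau)),\dot x(\tau))$ when $\tau$ is uniform on $[0,1]$.

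Every loop satisfies the identities that underlie Popov's criterion [13],

$$\int_0^1 h^n(x^n)\,\dot x^n\,d\tau=0,\qquad n=1,\dots,N. \tag{2.1}$$

The distance between two laws is the infimum of $(E|Y_1-Y_2|^2)^{1/2}$ over pairs $Y_1,Y_2$ having those laws. Convergence in this distance is weak convergence together with convergence of second moments.

**T2.1.** Let $(U,V)$ be a Gaussian vector in $\mathbb R^N\times\mathbb R^N$, possibly degenerate, with mean zero and

$$EU^nV^n=0,\qquad n=1,\dots,N. \tag{2.2}$$

Then its law is a limit of laws of loops.

The proof occupies the rest of this section. We first record a consequence.

**T2.2.** A quadratic form $q$ satisfies $\int_0^1q(h(x),\dot x)\,d\tau\ge0$ for every loop if and only if $q(u,v)+\sum_nd_nu^nv^n$ is positive semidefinite for some real $d_1,\dots,d_N$.

*Proof.* Sufficiency follows from (2.1). Conversely, T2.1 gives $Eq(U,V)\ge0$ for every covariance matrix in the subspace defined by (2.2). This subspace contains the identity, an interior point of the semidefinite cone. The dual of their intersection is therefore the sum of the semidefinite cone and the orthogonal complement of the subspace. ∎

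The loops are built by adding small oscillations on successively finer scales, as in Nash's embedding theorem [14]. We need a measure of the accumulated error.

Let $(U,V)$ now take finitely many values, with $EV=0$. A *sketch* of $(U,V)$ consists of

- a continuous piecewise affine curve $x$ on $[0,1]$ with $x(0)=x(1)$;
- a step function $u$ such that $(u,\dot x)$ has exactly the law of $(U,V)$;
- continuous functions $h^1,\dots,h^N$.

The *defect* $\Delta(U,V)$ is the infimum of $\|h(x)-u\|_{L^2[0,1]}$ over all sketches.

**L2.1.** If $Z$ takes finitely many values and $E[Z\mid U,V]=0$, then $\Delta(U,V+Z)\le\Delta(U,V)$.

*Proof.* Take a sketch, and cut each interval on which $(u,\dot x)$ is constant into $K$ equal parts. On each part add to $\dot x$ a step function having the conditional law of $Z$. The new curve meets the old one at the ends of every part, so it tends to $x$ uniformly as $K\to\infty$. Keep $u$ and $h$, and use the continuity of $h$. ∎

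To add a correlated oscillation to all the reactions at once, we need a phase that every seller can read from its own coordinate. The next lemma supplies it.

**L2.2.** Let $\phi_1,\dots,\phi_k$ be nonconstant affine maps of $\mathbb R$, and let $\eta>0$. There is a function $\theta:\mathbb R\to\mathbb R$, not necessarily continuous, with these properties.

(i) On every bounded interval, $\theta$ consists of finitely many affine pieces with nonzero slopes.

(ii) $\theta(\phi_j(\tau))=\theta(\tau)$ for all $j$, except for a set of $\tau\in[0,1]$ of measure less than $\eta$.

*Proof.* See Appendix A.1.

**L2.3.** Let $(P,Q)$ take finitely many values, with mean zero and $EP^nQ^n=0$ for all $n$. Let $\kappa>0$. There are constants $C$ and $\delta_0>0$, depending only on $\kappa$ and the law of $(P,Q)$, with the following property. If $(U,V)$ is independent of $(P,Q)$ and $|V^n|\ge\kappa$ a.s. for all $n$, then for $0<\delta\le\delta_0$,

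$$\Delta(U+\delta P,V+\delta Q)^2\le\Delta(U,V)^2+C\delta^3\,[1+\Delta(U,V)]. \tag{2.3}$$

*Proof.* See Appendix A.2.

Thus a step adds variance of order $\delta^2$ at a cost of order $\delta^3$, however complicated the curve has already become.

*Proof of T2.1.* Write the given covariance matrix as $\sum_{j=1}^r\ell_j\ell_j'$. Let $(P,Q)$ take the values $\pm\sqrt r\,\ell_j$ with equal probabilities. It has mean zero and the given covariance.

Fix $\kappa>0$ and an integer $M$, and put $\delta=M^{-1/2}$. Starting from $(U_0,V_0)=0$, define

$$U_{k+1}=U_k+\delta P_k,\qquad V_{k+1}=V_k+Z_k+\delta Q_k .$$

Here $Z_k^n=0$ if $|V_k^n|\ge\kappa$. Otherwise $Z_k^n$ moves $V_k^n$ to one of the points $\pm\kappa$, with the probabilities that give it conditional mean zero. The pair $(P_k,Q_k)$ is a fresh independent copy of $(P,Q)$.

Let $\Delta_k=\Delta(U_k,V_k)$, so that $\Delta_0=0$. For large $M$, L2.1 and L2.3 give $\Delta_{k+1}^2\le\Delta_k^2+C\delta^3(1+\Delta_k)$. If $2C\delta\le1$, induction yields $\Delta_k^2\le2Ck\delta^3$ for $k\le M$. Hence

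$$\Delta_M^2\le2C\delta. \tag{2.4}$$

Next we bound the total effect of the $Z_k$. They are martingale differences, so

$$c_n^2:=E\Big(\sum_{k<M}Z_k^n\Big)^2=\sum_{k<M}E(Z_k^n)^2 .$$

Let $\chi(v)=v^2$ for $|v|\le\kappa$, and $\chi(v)=2\kappa|v|-\kappa^2$ otherwise. Adding $Z_k^n$ raises the expectation of $\chi$ by exactly $E(Z_k^n)^2$. Adding $\delta Q_k^n$ does not lower it, because $\chi$ is convex. Therefore

$$c_n^2\le E\chi(V_M^n)\le2\kappa E|V_M^n|\le2\kappa\big[(E(Q^n)^2)^{1/2}+c_n\big].$$

It follows that $c_n\to0$ as $\kappa\to0$, uniformly in $M$.

Choose $\kappa$ small and then $M$ large. By the central limit theorem, the law of $\delta\sum_{k<M}(P_k,Q_k)$ is close to the Gaussian law. So is that of $(U_M,V_M)$, since the $c_n$ are small. By (2.4), so is the law of $(h(x),\dot x)$ for some sketch of $(U_M,V_M)$. Finally, extend $x$ periodically and mollify $x$ and $h$. This changes $(h(x),\dot x)$ arbitrarily little in $L^2$ and produces a loop. ∎

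## 3. PRICE ADJUSTMENT PROCESSES

### 3.1 *The Process and a Sufficient Condition*

Let $X^n(p)$ be the mean excess demand of seller $n$ at prices $p\in\mathbb R^N$. It may equally be read as marginal profit. With $x_t=X(p_t)$, prices follow

$$p^n_{t+1}=p^n_t+\gamma_t\Big[H^n\big(x^n_t+a^n(x^n_t)\,\xi^n_{t+1}\big)+b^n_t\Big] \tag{3.1}$$

from a given $p_0$. With constant $a^n$ and $b_t=0$, this is rule (3.8) of [1] with additive shocks. The following conditions hold throughout this section.

**(C1)** The gains are constants with $\gamma_t>0$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.

**(C2)** The Jacobian $J(p)$ of $X$ is bounded and Lipschitz. At every $p$ it is nonsingular and has a negative diagonal.

**(C3)** The vectors $\xi_t$ are independent, identically distributed and bounded, with mean zero. Each $a^n\ge0$ is bounded and Lipschitz. Each $H^n$ is bounded and Lipschitz, with $yH^n(y)>0$ for $y\ne0$ and $\liminf_{|y|\to\infty}|H^n(y)|>0$.

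**(C4)** The bias $b_t$ is a measurable function of $\xi_1,\dots,\xi_t$, bounded by a constant independent of $t$.

A choice of $H$, $a$ and the law of $\xi$ satisfying (C3) is a *specification*. Its mean reactions are

$$h^n(y)=EH^n(y+a^n(y)\xi^n).$$

They are bounded and Lipschitz. For large $|y|$ they have the sign of $y$ and stay away from zero.

Put $m_t=h(x_t)$. Then (3.1) reads

$$p_{t+1}=p_t+\gamma_t(m_t+b_t+w_{t+1}), \tag{3.2}$$

where the $w_t$ are bounded martingale differences. The process *settles* if $m_t\to0$ a.s. The bias has *relative size* $\varepsilon\ge0$ if

$$\sup_T\sum_{t\le T}\gamma_t\big(|b_t|^2-\varepsilon^2|m_t|^2\big)<\infty\quad\text{a.s.} \tag{3.3}$$

The bias stands for whatever the model omits, such as lags in reporting or some attention to rivals. Condition (3.3) is a mean-square gain bound on these effects, of the kind used in robust control. It also admits every transitory bias with $\sum\gamma_t|b_t|^2<\infty$.

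**T3.1.** Suppose $\|I+DJ(p)\|\le\rho<1$ for one diagonal $D$ and all $p$. Then the process settles for every specification and every bias of relative size $\varepsilon<(1-\rho^2)^{1/2}$. If in addition no $h^n$ vanishes on an interval, then $p_t$ converges a.s.

*Proof.* See Appendix A.3. The Lyapunov function used there is the classical one of [5].

### 3.2 *Cycles*

We first show that noise leaves the mean reaction free on a bounded interval. Two kinds of specification will be used.

*Type (a).* The shocks are additive, $a^n\equiv1$, and each $\xi^n$ takes two values $\pm R$ with equal probability.

*Type (b).* Each $\xi^n$ is uniform on $[-1,1]$. Each $H^n$ is the asymmetric reaction of [1], equal to $\alpha y$ for $y>0$ and to $y$ for $y\le0$, truncated at some large absolute value. The number $\alpha>1$ is arbitrary and fixed in advance.

**L3.1.** Let $g^n$ be smooth on a compact interval $I^n$, for $n=1,\dots,N$. Some specification of type (a) has $h^n=g^n$ on $I^n$ for all $n$. If $I^n\subset(-\infty,0)$ and $g^n(y)>y$ on $I^n$, the same holds for type (b).

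*Proof.* For (a), take $R$ with every $I^n\subset(-R,R)$, and take $G>\max_n\sup|g^n|$. Set $H^n(y\pm R)=g^n(y)\pm G$ for $y\in I^n$. These values have the required signs, so $H^n$ can be extended to satisfy (C3).

For (b), if $a>|y|$ and the truncation is not reached, the mean reaction is

$$y+(\alpha-1)\frac{(y+a)^2}{4a}.$$

For $y<0$, this has positive derivative in $a$ on $(|y|,\infty)$, and its range is $(y,\infty)$. Equating it to $g^n(y)$ defines a smooth function $a^n$ on $I^n$. Extend $a^n$ by constants, and take the truncation level high enough that it is not reached for $y\in I^n$. ∎

Put $\tau_t=\sum_{s<t}\gamma_s$.

**T3.2.** Let $p^0$ be any price vector, let $A=J(p^0)$, and let $\varepsilon>(1-\rho(A)^2)^{1/2}$. In any neighborhood of $p^0$ there is a nonconstant periodic curve $\bar p$ with the following property. For some specification of type (a), and for every $p_0$, there is a bias of relative size $\varepsilon$ under which, almost surely,

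$$p_t-\bar p(\tau_t)\to0\qquad\text{and}\qquad m_t\not\to0 .$$

If all components of $X(p^0)$ are negative, the specification may instead be taken of type (b).

*Proof.* **Step 1: a Gaussian law.** Let $U$ be Gaussian with mean zero and covariance $\Sigma$, where $\operatorname{tr}\Sigma=1$. Put

$$f(D,\Sigma)=E|U+A'DU|^2 .$$

This is convex in the diagonal matrix $D$ and linear in $\Sigma$. The matrices $\Sigma$ form a compact convex set, and $\max_\Sigma f=\|I+DA\|^2$. By the minimax theorem [15], some $\Sigma$ satisfies $\inf_Df(D,\Sigma)=\rho(A)^2$.

Fix this $\Sigma$, and let $D$ attain the minimum in (1.1). Then $f(D,\Sigma)=\rho(A)^2$, and $D$ minimizes $f(\cdot,\Sigma)$. Put

$$B=A'DU,\qquad V=A(U+B).$$

The first-order conditions $\partial f/\partial d_n=0$ are exactly (2.2). They imply

$$EB'(U+B)=\sum_nd_nEU^nV^n=0.$$

Hence $1=E|U|^2=E|U+B|^2+E|B|^2$, and so

$$E|A^{-1}V-U|^2=E|B|^2=1-\rho(A)^2<\varepsilon^2E|U|^2 .$$

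**Step 2: a curve of prices.** By T2.1 there is a loop $(x,\hat h)$ with

$$\int_0^1|A^{-1}\dot x-\hat h(x)|^2d\tau<\varepsilon^2\int_0^1|\hat h(x)|^2d\tau .$$

We may take $x$ nonconstant, because the law of $U$ is not a point mass. Let $x_*=X(p^0)$. For small $\lambda>0$ put

$$\bar x=x_*+\lambda x,\qquad g^n(y)=\lambda\hat h^n\big((y-x_*^n)/\lambda\big),\qquad\bar p=X^{-1}(\bar x),$$

using the local inverse of $X$ at $p^0$. Then $g(\bar x)=\lambda\hat h(x)$, and $\dot{\bar p}=\lambda(A^{-1}+o(1))\dot x$ as $\lambda\to0$. For small $\lambda$, therefore,

$$\int_0^1|\dot{\bar p}-g(\bar x)|^2d\tau<\varepsilon^2\int_0^1|g(\bar x)|^2d\tau . \tag{3.4}$$

By L3.1, some specification of type (a) has $h^n=g^n$ on the range of $\bar x^n$. If $x_*$ is negative and $\lambda$ is small, type (b) is available as well.

**Step 3: the bias.** Put $z_t=p_t-\bar p(\tau_t)$ and

$$b_t=\gamma_t^{-1}[\bar p(\tau_{t+1})-\bar p(\tau_t)]-m_t-\tanh z_t,$$

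with $\tanh$ applied to each component. This satisfies (C4). By (3.2),

$$z_{t+1}=z_t-\gamma_t\tanh z_t+\gamma_tw_{t+1},$$

and hence

$$E\big[|z_{t+1}|^2\mid\xi_1,\dots,\xi_t\big]\le|z_t|^2-2\gamma_t\,z_t'\tanh z_t+C\gamma_t^2 .$$

By the supermartingale convergence theorem, $|z_t|$ converges and $\sum\gamma_tz_t'\tanh z_t<\infty$ a.s. Since $\sum\gamma_t=\infty$, it follows that $z_t\to0$. Consequently

$$m_t-g(\bar x(\tau_t))\to0,\qquad b_t-\big[\dot{\bar p}(\tau_t)-g(\bar x(\tau_t))\big]\to0 .$$

The $\gamma_t$-weighted averages of $|b_t|^2$ and $|m_t|^2$ are thus asymptotic to Riemann averages with vanishing mesh. They converge to the two integrals in (3.4). Therefore the sum in (3.3) tends to $-\infty$, and $m_t\not\to0$. ∎

### 3.3 *Linear Markets*

Now let $X(p)=A(p-p^*)$. When $X$ is read as the marginal profits of a quadratic game, a random price vector of finite variance is a *correlated equilibrium* precisely when $E[X^n(p)\mid p^n]=0$ for all $n$.

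**T3.3.** Let $A$ be nonsingular with negative diagonal, and put

$$\varepsilon^*=\big(1-\rho(A)^2\big)^{1/2}.$$

If $\varepsilon<\varepsilon^*$, the process settles for every specification and every bias of relative size $\varepsilon$. If $\varepsilon>\varepsilon^*$, then for each of the types (a) and (b) there are a specification and a bias of relative size $\varepsilon$ for which it does not settle and prices a.s. fail to converge.

Moreover, the following are equivalent:

(i) $\varepsilon^*>0$;

(ii) $A$ is diagonally stable;

(iii) $p^*$ is the only correlated equilibrium of finite variance.

*Proof.* The first two assertions follow from T3.1 and T3.2, with $p^0$ chosen so that $X(p^0)$ is negative.

If $\|I+DA\|<1$, then $u'DAu<0$ for $u\ne0$. In particular $d_nA_{nn}<0$, so $D$ is positive and (ii) holds. Conversely, if $DA+A'D$ is negative definite, then $\|I+\lambda DA\|<1$ for small $\lambda>0$.

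Suppose (ii) holds and $p^*+U$ is a correlated equilibrium. Then $EU^n(AU)^n=0$ for each $n$. Hence $EU'DAU=0$, and $U=0$ a.s.

If (i) fails, then $D=0$ attains the minimum in (1.1). Step 1 of the preceding proof gives a nonzero Gaussian $U$ of mean zero with $U^n$ independent of $(AU)^n$ for each $n$. So (iii) fails. ∎

As an illustration, take $N\ge2$ identical sellers with average price $\hat p$, and let

$$X^n(p)=c-\beta\hat p-\omega(p^n-\hat p).$$

Here $\beta>0$ is the slope of market excess demand, and $\omega>0$ measures how readily customers move to cheaper sellers. By symmetry and convexity, $D$ may be taken scalar in (1.1). The symmetric matrix $A$ has eigenvalues $-\beta$ and $-\omega$, so $\rho(A)=|\omega-\beta|/(\omega+\beta)$ and

$$\varepsilon^*=\frac{2\sqrt{\beta\omega}}{\beta+\omega}.$$

The margin tends to zero as consumer search becomes perfect.

### 3.4 *Deterministic Stability Is Not Enough*

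Theorem T3.3 of [1] assumes stability of the noiseless process under every sign-preserving reaction. That property does not imply a positive margin. It does not even exclude cycles in the mean dynamics with no bias at all.

**T3.4.** Let $X(p)=Ap$ with

$$A=-\begin{pmatrix}1&8/9&1\\1&1&1\\8/9&0&1\end{pmatrix}.$$

The origin is globally asymptotically stable for $\dot p=H(Ap)$, for all locally Lipschitz sign-preserving $H^n$. Nevertheless $\varepsilon^*=0$, and for some specification of type (b) the equation $\dot p=h(Ap)$ has a nonconstant periodic solution.

*Proof.* See Appendix A.4.

## 4. CONCLUSIONS

In a linear market, the tolerance of uninformed sellers to bias and the best contraction factor of an informed auctioneer are tied by $\varepsilon^{*2}+\rho(A)^2=1$. Both are found by one convex program. In a nonlinear market, a positive margin requires the Jacobian to be diagonally stable at every price.

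Several ingredients are due to others. The covariance matrix in the proof of T3.2 is a quantitative form of the dual certificate of Barker, Berman and Plemmons [16]. Uniqueness of correlated equilibrium under Rosen's condition is due to Ui [17]. L2.2 is a concrete instance of the finite approximation of amenable relations [18], and its proof borrows the minimum-rank device of Broder [19]. The contribution here is T2.1 and the converse results that follow from it.

The converse has definite limits. The bias is chosen in response to prices, and it is small in mean square, not at every date. The mean reactions vary on many fine scales, so a narrower class, such as increasing reactions with additive shocks, may have a larger margin. We have not decided the case $\varepsilon=\varepsilon^*$. In particular, we have not shown that every market which is not diagonally stable can cycle without any bias.

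## APPENDIX

### A.1. *Proof of L2.2*

The group generated by $\phi_1,\dots,\phi_k$ consists of affine maps, so it is solvable and hence amenable. By Følner's theorem [20], it has a finite nonempty subset $F$ such that

$$|F\phi_j\,\triangle\,F|<\frac{\eta}{2k}|F|,\qquad j=1,\dots,k,$$

where $F\phi=\{g\circ\phi:g\in F\}$.

Divide $\mathbb R$ into cells of length $1/L$, and give the cells independent ranks, uniform on $[0,1]$. Among the points $g(y)$, $g\in F$, let $\theta(y)$ be the one whose cell has the lowest rank. Ties are broken by a fixed ordering of $F$. The selected $g$ can change only when some $g(y)$ crosses a cell boundary, which proves (i).

Two distinct affine maps agree at no more than one point. So, for all but finitely many $\tau$, the points $g(\tau)$ with $g\in F\cup F\phi_j$ are distinct, and for large $L$ they occupy distinct cells. The map giving the lowest rank is then uniformly distributed on $F\cup F\phi_j$. If it lies in $F\cap F\phi_j$, then $\theta(\tau)=\theta(\phi_j(\tau))$. This equality therefore fails with probability less than $\eta/2k$.

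By Fubini's theorem and bounded convergence, the expected measure of the exceptional set in (ii) is less than $\eta$ for large $L$. Some choice of ranks thus satisfies (ii). ∎

### A.2. *Proof of L2.3*

Represent $(P,Q)$ as a step function of $s\in[0,1)$, with one interval for each value, and extend it with period one. Choose $\delta_0\le1$ so that $\delta_0|Q|\le\kappa/2$. Below, $C$ depends only on $\kappa$ and the law of $(P,Q)$.

**The pieces.** Take a sketch $(x,u,h)$ of $(U,V)$ and put $e=h(x)-u$. The coordinates of $x$ agree piecewise with finitely many nonconstant affine maps. Fix $\eta>0$ and apply L2.2 to all these maps. Apart from a set of measure less than $\eta$, the interval $[0,1]$ is then a finite union of disjoint open intervals on each of which $u$ and $\dot x$ are constant, $\theta$ is affine, and

$$\theta(x^n(\tau))=\theta(\tau),\qquad n=1,\dots,N. \tag{A.1}$$

For a large integer $K$, cut these intervals at the points where $K\theta$ is an integer. Call a piece *good* if $K\theta$ changes by exactly one across it. On a good piece, let $s(\tau)$ be the fractional part of $K\theta(\tau)$.

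For large $K$ the rest of $[0,1]$ has measure less than $2\eta$. Cut it into pieces of length at most $1/K$ on which $u$ and $\dot x$ are constant. On each of these, let $s(\tau)$ be an affine map onto $(0,1)$.

**The new sketch.** Define

$$\tilde u=u+\delta P(s),\qquad\tilde x(\tau)=x(\tau)+\delta\int_0^\tau Q(s(\tau_1))\,d\tau_1,\qquad\tilde h^n(y)=h^n(y)+\delta P^n(K\theta(y)).$$

On every piece $s$ is uniformly distributed, so $(\tilde u,\dot{\tilde x})$ has the law of $(U+\delta P,V+\delta Q)$. Since $EQ=0$, the curves $\tilde x$ and $x$ agree at the ends of every piece. In particular $\tilde x$ is closed, and $\tilde x\to x$ uniformly as $K\to\infty$. Hence, uniformly,

$$\tilde h(\tilde x)-\tilde u=e+r+o(1),\qquad r^n=\delta\big[P^n(K\theta(\tilde x^n))-P^n(s)\big]. \tag{A.2}$$

Everywhere $|r|\le C\delta$.

**Estimates on a good piece.** Fix $n$ and let $v=\dot x^n$ on the piece. Since $\delta|Q^n|\le|v|/2$, the function $\tilde x^n$ is strictly monotone there and has the same range as $x^n$. By (A.1), $\theta$ is affine on that range.

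The fractional part of $K\theta(\tilde x^n)$ therefore has the same limits as $s$ at the two ends of the piece, and its derivative with respect to $s$ is $\dot{\tilde x}^n/v$. So it equals

$$\sigma(s)=s+\frac\delta v\int_0^sQ^n(s_1)\,ds_1 .$$

This is an increasing bijection of $[0,1]$ with $|\sigma(s)-s|\le C\delta$. As $P^n$ has finitely many jumps, $P^n(\sigma(s))$ differs from $P^n(s)$ only on a set of measure at most $C\delta$. Thus

$$\int_0^1|r^n|^2ds\le C\delta^3. \tag{A.3}$$

For the mean of $r^n$, a change of variables gives

$$\int_0^1P^n(\sigma(s))\Big[1+\frac\delta vQ^n(s)\Big]ds=EP^n=0 .$$

Using $EP^nQ^n=0$, we obtain

$$\int_0^1P^n(\sigma(s))\,ds=-\frac\delta v\int_0^1\big[P^n(\sigma(s))-P^n(s)\big]Q^n(s)\,ds .$$

The right side is at most $C\delta^2$ in absolute value. Hence

$$\Big|\int_0^1r^n\,ds\Big|\le C\delta^3. \tag{A.4}$$

**Conclusion.** The oscillation of $e$ on each piece tends to zero uniformly as $K\to\infty$. By (A.3) and (A.4), the good pieces contribute at most $C\delta^3(1+\|e\|_{L^2})+o(1)$ to $\int(2e'r+|r|^2)\,d\tau$. The other pieces contribute at most $C\eta(1+\sup|e|)$. By (A.2),

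$$\limsup_{K\to\infty}\|\tilde h(\tilde x)-\tilde u\|_{L^2}^2\le\|e\|_{L^2}^2+C\delta^3(1+\|e\|_{L^2})+C\eta(1+\sup|e|).$$

For fixed $K$, the function $\tilde h^n$ has finitely many jumps on the range of $\tilde x^n$, and $\tilde x^n$ has finitely many affine pieces, none of them constant. So $\tilde h^n$ can be made continuous with an arbitrarily small change of $\tilde h(\tilde x)$ in $L^2$. This gives a sketch. Letting $\eta\to0$, and then taking the infimum over $(x,u,h)$, proves (2.3). ∎

### A.3. *Proof of T3.1*

Since $|1+d_nJ_{nn}|<1$ and $J_{nn}<0$, every $d_n$ is positive.

For vectors $m$ and $b$, put $y=J'Dm$. From $|m+y|\le\rho|m|$ we get $2y'm\le-(1-\rho^2)|m|^2-|y|^2$. Also $2y'b\le|y|^2+|b|^2$. Adding these,

$$2m'DJ(m+b)\le|b|^2-(1-\rho^2)|m|^2. \tag{A.5}$$

Let

$$\Phi(p)=2\sum_nd_n\int_0^{X^n(p)}h^n(y)\,dy .$$

This function is bounded below and tends to infinity with $|X(p)|$. Its gradient $2J'Dh(X(p))$ is bounded and Lipschitz. By (3.2) and (A.5),

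$$\Phi(p_{t+1})\le\Phi(p_t)+\gamma_t\big[|b_t|^2-(1-\rho^2)|m_t|^2\big]+\gamma_t\nabla\Phi(p_t)'w_{t+1}+C\gamma_t^2 .$$

By (C1), the martingale terms have an a.s. convergent sum. Summing and using (3.3), we find that

$$\Phi(p_{T+1})+(1-\rho^2-\varepsilon^2)\sum_{t\le T}\gamma_t|m_t|^2$$

is a.s. bounded above. Hence $x_t$ is bounded and $\sum\gamma_t|m_t|^2<\infty$.

Now $|m_{t+1}-m_t|\le C\gamma_t$. If $|m_t|\ge2c>0$, then $|m_s|\ge c$ until the gains from date $t$ have summed to $c/C$. These dates contribute at least $c^3/C$ to the series. This can happen for only finitely many $t$, so $m_t\to0$.

Since $x^n_{t+1}-x^n_t\to0$, the limit points of $x_t^n$ form an interval of zeros of $h^n$. Under the additional hypothesis this interval is a point, so $x_t$ converges. The map $p\mapsto p+DX(p)$ is a $\rho$-contraction, which gives $|D(x_t-x_s)|\ge(1-\rho)|p_t-p_s|$. Thus $p_t$ converges. ∎

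### A.4. *Proof of T3.4*

In this proof subscripts denote components. Put $k=1/9$, $c=8/9$, $x=Ap$ and $u=H(x)$. Along a solution of $\dot p=u$,

$$\dot x_1=-u_1-cu_2-u_3,\qquad\dot x_3=-cu_1-u_3,\qquad x_2=x_1-kp_2 .$$

The function $L=|x_1|+|x_3|+c|p_2|$ is a norm of $p$. Almost everywhere in time,

$$\dot L\le-k|u_1|+cu_2(\operatorname{sgn}p_2-\operatorname{sgn}x_1)\le-k|u_1|,$$

because $u_2$ has the sign of $x_1-kp_2$. So the origin is stable and all solutions are bounded.

On a limit set $L$ is constant, so $u_1\equiv0$ and $x_1\equiv0$. There $\dot x_3=-H_3(x_3)$, and the only solution of this equation bounded on all of $\mathbb R$ is zero. The first equation then gives $u_2\equiv0$. Hence the limit set is the origin.

Next choose $\mu\in(1/3,1)$ with

$$(\mu^2-k^2)(1-\mu^2)=4k\mu^2 .$$

A root exists because the left side exceeds the right at $\mu=1/3$ and falls short of it at $\mu=1$. Put $\nu=(k^2-\mu^2)/(2\mu)<0$ and $\Lambda=\operatorname{diag}(\nu,\mu,\mu)$. Then

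$$\det(i\Lambda-A)=(k^2-2\nu\mu-\mu^2)+i\,[\nu(1-\mu^2)+2k\mu]=0 .$$

Thus $\Lambda^{-1}A$ has the eigenvalue $i$. For any negative vector $x_*$, the equation $\dot p=\Lambda^{-1}(Ap-x_*)$ therefore has nonconstant periodic solutions arbitrarily near $A^{-1}x_*$. By L3.1, a small one solves $\dot p=h(Ap)$ for a specification of type (b).

If $\rho(A)<1$, then (A.5) with $b=0$ would make $\Phi$ strictly decrease over a period of this solution. Hence $\rho(A)=1$. ∎
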